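# On the Divergence of the Incomplete Oblique Projections Method with Variable Weights for Box Constrained Least Squares Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The bounded incomplete oblique projections method (BIOP) of Scolnik, Echebest and Guardarucci calls the simultaneous HLWB algorithm at each outer step. They proved that its iterates converge when the least squares solution is unique. We determine when uniqueness can be dropped if the HLWB weights may change between outer steps while staying bounded away from zero. For steering sequences $\{\sigma_j\}$ satisfying a regularity assumption, and the tolerances $\beta_k=1/(k+1)$ of the original implementation, convergence holds for all problems and all such weights if and only if $\sum_j\prod_{i\le j}(1-\sigma_i)^2<\infty$. When this series diverges, we construct a $2\times2$ problem on which variable weights, arbitrarily close to the equal ones, produce a whole segment of limit points. For $\sigma_j=c/(j+1)$ and $\beta_k=(k+1)^{-\nu}$, the exact condition is $c\max(1,\nu)>1/2$.

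*Keywords:* Rank deficient systems, box constraints, incomplete projections, Halpern iteration, counterexample.

*MSC:* 65F10, 65K05, 90C25

## 1. Introduction

The linear systems of tomography and radiotherapy planning [9] are usually inconsistent because the data are noisy, and often rank deficient because the data are incomplete. Since the unknowns also have physical bounds, one is led to the problem

$$\min_{x\in\mathcal B} f(x),\qquad f(x)=\|Ax-b\|_{D_m}^2. \tag{1}$$

Here $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $D_m$ is diagonal and positive definite, and $\mathcal B=\{x: l_i\le x_i\le u_i\}$ is a nonempty bounded box.

The incomplete oblique projections method was introduced in [14] for problems without bounds. Its extension in [15] converges to the minimal norm solution in the rank deficient case. For (1), Scolnik, Echebest and Guardarucci [16] alternate between the sets

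$$\mathcal P^b=\{[x;Ax-b]:x\in\mathcal B\},\qquad \mathcal Q^b=\{[x;0]:x\in\mathcal B\}.$$

**Algorithm 1.** (*Exact Scheme*) Given $x^k\in\mathcal B$, project $q^k=[x^k;0]$ onto $\mathcal P^b$. That is, compute

$$x^{k+1}=\operatorname{argmin}_{x\in\mathcal B}\ \{f(x)+\|x-x^k\|^2\}. \tag{2}$$

Their algorithm BIOP approximates this projection by the simultaneous Halpern–Lions–Wittmann–Bauschke (HLWB) algorithm [5, 7, 10]. An inner iterate is accepted when its steering parameter $\sigma_j$ is at most a tolerance $\beta_k$ and it passes a descent test and a feasibility test. Lemma 3 of [16] states that all limit points solve (1), and that the whole sequence converges if the solution is unique. Several test matrices of [16] are rank deficient, so it is natural to ask whether uniqueness is needed.

In [16] the weights belong to the initialization of HLWB, which is called anew at every outer step. The experiments there use equal weights throughout. We allow each call to have its own weights, bounded away from zero, as is customary for simultaneous projection methods [9]. For the regular steering sequences of Definition 1, the answer then depends on the condition

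$$\sum_{j=1}^\infty t_j^2<\infty,\qquad\text{where}\quad t_j=\prod_{i=1}^j(1-\sigma_i). \tag{3}$$

If (3) holds, the iterates converge on every problem (Theorem 1). Suppose instead that (3) fails and that $\beta_k\ge\sigma_k$ for large $k$, which is then automatic for $\beta_k=1/(k+1)$. In that case arbitrarily small variations of the equal weights can make the iterates diverge on a $2\times2$ problem (Theorem 2). For instance, $\sigma_j=1/(j+1)$ is safe, whereas $\sigma_j=1/(2j+2)$ is not, although both satisfy the assumptions of [16]. The counterexample uses the variation of the weights, and we do not claim divergence for constant weights.

The cause of divergence is the following. The first inner iterates may cross a bound. The resulting correction leaves a displacement of order $t_j$ parallel to the equations $Az-v=b$, while the feasibility test sees only a violation of order $\sigma_j$. One component of the displacement can cancel almost all the progress of step (2), while another moves the iterate along the solution set.

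Known convergence results for inexact versions of (2) use summable errors [13], a relative error bound together with descent [3], or a combination of both [11]. The tests of BIOP need not provide either bound. The alternating HLWB method of [2] requires a condition on the numbers of inner steps when the solution is not unique, and [8] treats a setting with a unique solution. Rates for a single HLWB run under error bounds are given in [4]. Divergent descent sequences are known for specially constructed smooth objectives [1, 6], whereas our objective is a convex quadratic. We know of no earlier divergence example, or necessary and sufficient condition, for BIOP. The finite length argument of Theorem 1 adapts the Łojasiewicz technique of [1, 3].

Section 2 contains estimates for HLWB. Section 3 describes BIOP and proves the sufficient conditions, and Section 4 constructs the divergent sequences.

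**Notations.**

- Multiplying $A$, $b$ and the residual variables by $D_m^{1/2}$ makes the oblique projections orthogonal and does not change $x^k$. We therefore take $D_m=I_m$, and $\|\cdot\|$ is the Euclidean norm.
- $\mathcal S$ is the solution set of (1), $f^*$ is the optimal value, and $r^*=Ax^*-b$, which is the same for all $x^*\in\mathcal S$.
- $\mathbf a_i^T$ is the $i$-th row of $A$, and $\mathbf e_i$ is the $i$-th coordinate vector.
- For $y=[z;v]\in\mathbb R^{n+m}$, $z^B$ is the projection of $z$ onto $\mathcal B$, and $P^r(y)=[z^B;Az^B-b]$.
- $K$ denotes positive constants that may depend on the problem, the steering sequence, $\gamma$ and the lower bound of the weights. They do not depend on the current point, the current weights or the iteration indices. The symbols $O$, $o$ and $\asymp$ are uniform in the same sense.

## 2. Some Basic Results

The set $\mathcal P^b$ is the intersection of the sets

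$$C_i=\{[z;v]:\mathbf a_i^Tz-v_i=b_i\}\quad(i\le m),\qquad C_{m+i}=\{[z;v]:l_i\le z_i\le u_i\}\quad(i\le n).$$

Their unit normals $\mathbf n_i=[\mathbf a_i;-\mathbf e_i]/\sqrt{1+\|\mathbf a_i\|^2}$ and $\mathbf n_{m+i}=[\mathbf e_i;0]$ form a basis of $\mathbb R^{n+m}$. We write the projection onto $C_i$ as $P_i(y)=y-\phi_i(y)\mathbf n_i$. In particular, $\phi_{m+i}(y)=z_i-z_i^B$.

For weights $w_i\ge\omega>0$ with sum one, put

$$T=\sum_i w_iP_i=I-\nabla\Phi,\qquad \Phi=\tfrac12\sum_iw_i\phi_i^2,\qquad \nabla\Phi=\sum_iw_i\phi_i\mathbf n_i.$$

The function $\Phi$ is convex, and both $T$ and $\nabla\Phi$ are nonexpansive.

**Algorithm 2.** (*Simultaneous HLWB*) Given $q=[x;0]\in\mathcal Q^b$, set $y_0=q$ and

$$y_j=[z_j;v_j]=\sigma_jq+(1-\sigma_j)T(y_{j-1}),\qquad j\ge1.$$

By induction,

$$\|y_j-p\|\le\|q-p\|\qquad\text{for all }p\in\mathcal P^b. \tag{4}$$

**Definition 1.** *A steering sequence $\{\sigma_j\}_{j\ge1}\subset(0,1)$ is regular if it is nonincreasing, tends to zero, has infinite sum, and satisfies:*

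*(R1) $\sigma_{j-1}/\sigma_j=1+O(1/j)$;*

*(R2) the differences $1/\sigma_j-1/\sigma_{j-1}$ are eventually monotone.*

Regular sequences satisfy the conditions of [16]. Examples are $c/(j+1)$ with $0<c<2$, $(j+1)^{-a}$ with $0<a<1$, and $1/((j+2)\log(j+2))$. **All steering sequences below are regular.** We put $\sigma_0=t_0=1$ and $\tau_j=\sigma_j/t_j$. Note that $t_j\to0$.

**Lemma 1.** *The sequence $\{\tau_j\}$ is eventually monotone, and $c=\lim j\sigma_j$ exists in $[0,\infty]$. Moreover:*

*(i) If (3) holds, then $c\ge1/2$.*

*(ii) If (3) fails, then $c\le1/2$, $\ jt_j\to\infty$, $\ \tau_j\to0$, and $\sum_j\min(t_j^2,\sigma_j)=\infty$.*

*Proof.* We have

$$t_j(\tau_{j-1}-\tau_j)=(1-\sigma_j)\sigma_{j-1}-\sigma_j=\sigma_j\sigma_{j-1}\Big(\frac1{\sigma_j}-\frac1{\sigma_{j-1}}-1\Big). \tag{5}$$

By (R2), this expression eventually does not change sign. The differences in (R2) have a limit in $[0,\infty]$, and so does their Cesàro mean. Hence $c$ exists, and $\log t_j/\log j\to-c$. This gives all the claims except the last.

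The last claim is clear if $t_j^2\le\sigma_j$ for all large $j$. Otherwise there are arbitrarily large $i$ with $t_i^2>\sigma_i$ and $\sigma_i\le1/4$. For each of them choose $i'$ with $1/4\le\sum_{i<j\le i'}\sigma_j\le1/2$. For $i<j\le i'$ we have $t_j\ge t_i/2$, and so $t_j^2\ge\sigma_j/4$. Each such block contributes at least $1/16$ to the series, which therefore diverges. $\square$

Let $\hat p=[\hat x;\hat r]$ be the projection of $q$ onto $\mathcal P^b$, and write

$$g=q-\hat p=\sum_i\lambda_i\mathbf n_i.$$

Then $\sqrt{f^*}\le\|g\|\le\sqrt{f(x)}$. Since $g$ is normal to $\mathcal P^b$ at $\hat p$, $\lambda_{m+i}>0$ implies $\hat x_i=u_i$, and $\lambda_{m+i}<0$ implies $\hat x_i=l_i$.

Define $h$ by $\mathbf n_i^Th=\lambda_i/w_i$ for all $i$. This is the usual first order displacement of the quadratic penalty method. We have $\|h\|\le K\|g\|$ and $\phi_i(\hat p+\sigma h)=\sigma\lambda_i/w_i$ for $\sigma\ge0$. Consequently

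$$\nabla\Phi(\hat p+\sigma h)=\sigma g\qquad(\sigma\ge0). \tag{6}$$

**Lemma 2.** *For all $j$, $\ \|y_j-\hat p\|\le K(\sigma_j+t_j)\|g\|$.*

*Proof.* Let $d_j=y_j-\hat p-\sigma_jh$, so that $d_0=g-h$. By (5) and (6),

$$d_j=(1-\sigma_j)\big(T(y_{j-1})-T(\hat p+\sigma_{j-1}h)\big)+t_j(\tau_{j-1}-\tau_j)(h-g).$$

Hence

$$\frac{\|d_j\|}{t_j}\le\frac{\|d_{j-1}\|}{t_{j-1}}+|\tau_j-\tau_{j-1}|\,\|h-g\|.$$

The positive sequence $\{\tau_j\}$ is eventually monotone, so $\sum_{i\le j}|\tau_i-\tau_{i-1}|\le K+\tau_j$. Summing gives the result. $\square$

**Lemma 3.** *If $\lim j\sigma_j>0$, then $\nabla\Phi(y_j)=\sigma_jg+o(\sigma_j)$. Equivalently, $w_i\phi_i(y_j)/\sigma_j\to\lambda_i$ for every $i$, uniformly in $x$ and in the weights.*

*Proof.* Fix $0<\epsilon<1/2$, take $j$ large, and let $L=\lfloor\epsilon j/2\rfloor$. By (6), the convex function $\Psi(y)=\Phi(y)-\sigma_jg^Ty$ is minimized at $\bar y=\hat p+\sigma_jh$. For $j-2L\le i\le j$ we have

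$$y_{i+1}=y_i-\nabla\Psi(y_i)+\zeta_i,\qquad \zeta_i=(\sigma_{i+1}-\sigma_j)g+\sigma_{i+1}(\hat p-T(y_i)).$$

By (R1) and Lemma 2, $\|\zeta_i\|\le\Delta:=K_1\epsilon\sigma_j$, with $K_1>0$ independent of $\epsilon$. Also $R=\max_i\|y_i-\bar y\|$, taken over this range of $i$, tends to zero as $j\to\infty$.

Put $G_i=\|\nabla\Psi(y_i)\|$ and $E_i=\Psi(y_i)-\Psi(\bar y)$. Convexity gives $E_i\le RG_i$. Suppose that $G_i\ge2\Delta$ for all $j-2L\le i<j$. Since $\nabla\Psi$ is nonexpansive,

$$E_{i+1}\le E_i-\tfrac12G_i^2+\tfrac12\|\zeta_i\|^2\le E_i-\tfrac38G_i^2.$$

During the first $L$ steps, $1/E_i$ increases by at least $3/(8R^2)$ per step, so $E_{j-L}\le8R^2/(3L)$. The last $L$ steps give $E_{j-L}\ge\frac32L\Delta^2$. Thus $L\Delta\le4R/3$. This is impossible for large $j$, because $j\sigma_j$ is bounded away from zero.

Therefore $G_i<2\Delta$ for some $i$ with $j-2L\le i<j$, and then $\|y_{i+1}-y_i\|\le3\Delta$. For every $s\ge1$,

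$$y_{s+1}-y_s=(1-\sigma_{s+1})(T(y_s)-T(y_{s-1}))+(\sigma_{s+1}-\sigma_s)(q-T(y_{s-1})).$$

It follows that

$$\|y_{j+1}-y_j\|\le3\Delta+K(\sigma_{i+1}-\sigma_{j+1})\le K\epsilon\sigma_j.$$

Hence $G_j\le\|y_{j+1}-y_j\|+\Delta\le K\epsilon\sigma_j$, with $K$ independent of $\epsilon$. $\square$

## 3. Incomplete Oblique Projections Algorithm with Variable Weights

Fix $0<\gamma<1$ and positive tolerances $\beta_k\to0$. Write $p^k=[x^k;Ax^k-b]$ and $q^k=[x^k;0]$.

**Definition 2.** *An iterate $y_j$ of Algorithm 2, started at $q^k$, is acceptable if*

$$\sigma_j\le\beta_k, \tag{7}$$

$$f(z_j^B)+\|z_j^B-x^k\|^2<f(x^k), \tag{8}$$

$$\|P^r(y_j)-y_j\|^2\le\gamma\|P^r(y_j)-p^k\|^2. \tag{9}$$

This is the acceptance condition of [16], where (7) is written as $\|y_j-T(y_{j-1})\|\le\beta_k\|q^k-T(y_{j-1})\|$. The two forms differ only if $T(y_{j-1})=q^k$, and then (8) fails.

**Algorithm 3.** (*BIOP*) Choose $x^0\in\mathcal B$. For $k=0,1,\dots$:

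- Choose weights $w_i^k\ge\omega$ with sum one, where $\omega>0$ does not depend on $k$.
- Run Algorithm 2 from $q^k$ with these weights, up to the first acceptable index $j_k$.
- Set $x^{k+1}=z_{j_k}^B$.

If $x^k\notin\mathcal S$, an acceptable index exists because $y_j\to\hat p\ne p^k$. If $x^k\in\mathcal S$, we regard the algorithm as having converged. As in the convergence analysis of [16], no other stopping rule is applied.

### 3.1. Convergence of the BIOP algorithm

We first recall a standard error bound.

**Lemma 4.** *For all $x\in\mathcal B$, $\ \operatorname{dist}(x,\mathcal S)\le K\|x-\hat x\|$.*

*Proof.* For $x^*\in\mathcal S$ we have $\mathcal S=\{z\in\mathcal B:Az=Ax^*\}$. Hoffman's bound [12] gives a constant $H$ such that, for $z\in\mathcal B$,

$$\operatorname{dist}(z,\mathcal S)^2\le H\|A(z-x^*)\|^2\le H(f(z)-f^*).$$

The optimality condition of (2) gives $f(\hat x)-f^*\le2\|x-\hat x\|\operatorname{dist}(\hat x,\mathcal S)$. Hence $\operatorname{dist}(\hat x,\mathcal S)\le2H\|x-\hat x\|$, and the triangle inequality completes the proof. $\square$

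**Theorem 1.** *Let $\{x^k\}$ be an infinite sequence generated by Algorithm 3 with a regular steering sequence. Then $\operatorname{dist}(x^k,\mathcal S)\to0$. In each of the following cases $\sum_k\|x^{k+1}-x^k\|<\infty$, so that $\{x^k\}$ converges to a solution:*

*(i) $f^*=0$;*

*(ii) condition (3) holds;*

*(iii) $\lim j\sigma_j>0$ and $t_{j_k}=O(k^{-a})$ for some $a>1/2$.*

*Proof.* Put $s_k=\|x^{k+1}-x^k\|$ and $F_k=f(x^k)-f^*>0$. Let $\hat x^k$ and $g^k$ be the vectors $\hat x$ and $g$ associated with $q^k$. Condition (8) gives

$$s_k^2<F_k-F_{k+1}, \tag{10}$$

so $s_k\to0$. Condition (7) gives $j_k\to\infty$. By Lemmas 2 and 4,

$$\operatorname{dist}(x^k,\mathcal S)\le K\|x^k-\hat x^k\|\le K\big(s_k+(\sigma_{j_k}+t_{j_k})\|g^k\|\big)\to0. \tag{11}$$

Call $k$ *good* if $\sqrt{F_k}\le Ms_k$, where the constant $M$ is fixed below. For good $k$, (10) gives

$$s_k\le M\frac{F_k-F_{k+1}}{\sqrt{F_k}}\le2M\big(\sqrt{F_k}-\sqrt{F_{k+1}}\big).$$

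The good steps therefore have finite total length.

If $f^*=0$, then $\|g^k\|\le\sqrt{F_k}\le\|A\|\operatorname{dist}(x^k,\mathcal S)$. By (11), all large $k$ are good for a suitable $M$. This proves (i).

Now let $f^*>0$. Lemma 3 applies in cases (ii) and (iii), by Lemma 1(i). By (11), $g^k\to[0;-r^*]$, whose coefficient along $\mathbf n_{m+i}$ is $-(A^Tr^*)_i$.

If $(A^Tr^*)_i>0$, every solution has $x_i^*=l_i$. Lemma 3 then gives $\phi_{m+i}(y_{j_k})<0$ for large $k$, so $x_i^{k+1}=l_i$ as well. The case $(A^Tr^*)_i<0$ is analogous. Consequently, for large $k$ and every $x^*\in\mathcal S$,

$$F_k=\|A(x^k-x^*)\|^2+2(A^Tr^*)^T(x^k-x^*)=\|A(x^k-x^*)\|^2.$$

In particular $\sqrt{F_k}\le\|A\|\operatorname{dist}(x^k,\mathcal S)$. Since $\nabla\Phi(p^{k+1})=0$, Lemma 3 and (9) also give, for large $k$,

$$\tfrac12\sqrt{f^*}\,\sigma_{j_k}\le\|\nabla\Phi(y_{j_k})\|\le\|y_{j_k}-p^{k+1}\|\le\|p^{k+1}-p^k\|\le Ks_k.$$

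Together with (11), these estimates provide a constant $M$ such that, for large $k$,

$$\sigma_{j_k}\le Ms_k,\qquad \sqrt{F_k}\le M\max(s_k,t_{j_k}).$$

Call a large index *bad* if it is not good. Bad indices satisfy $F_k\le M^2t_{j_k}^2$.

In case (ii), define $\vartheta(F)=1/\sigma_j$ for $M^2t_{j+1}^2<F\le M^2t_j^2$ and $j\ge1$. For bad $k$ we have $\vartheta\ge1/\sigma_{j_k}$ on $(0,F_k]$. Hence

$$s_k\le\frac{Ms_k^2}{\sigma_{j_k}}\le M\int_{F_{k+1}}^{F_k}\vartheta(F)\,dF.$$

The intervals of integration do not overlap, and

$$\int_0^{M^2t_1^2}\vartheta(F)\,dF=M^2\sum_{j\ge1}\frac{t_j^2-t_{j+1}^2}{\sigma_j}\le2M^2\sum_{j\ge1}t_j^2<\infty.$$

In case (iii), consider the bad indices in $[2^p,2^{p+1})$. By (10), the sum of their $s_k^2$ is at most the value of $F_k$ at the first of them, which is $O(2^{-2ap})$. By the Cauchy–Schwarz inequality, the sum of their $s_k$ is $O(2^{p/2-ap})$. This is summable in $p$. $\square$

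## 4. Divergence of the BIOP Algorithm

Throughout Sections 4.1 and 4.2 we assume that (3) fails, so that Lemma 1(ii) applies.

### 4.1. Test Problem

Consider

$$A=\begin{pmatrix}1&1\\2&2\end{pmatrix},\qquad b=\begin{pmatrix}-36\\18\end{pmatrix},\qquad \mathcal B=[l,50]^2,\qquad -2(1-\sigma_1)<l<0. \tag{12}$$

One can take $l=-1$ whenever $\sigma_1<1/2$. Fix $0<\varepsilon<1/4$. We use only the weights

$$w(\theta)=\big(\tfrac14,\ \tfrac14,\ \tfrac14+\theta,\ \tfrac14-\theta\big),\qquad|\theta|\le\varepsilon. \tag{13}$$

Thus only the weights of the two bound constraints vary.

Introduce the orthonormal coordinates $\xi=(x_1-x_2)/\sqrt2$ and $\eta=(x_1+x_2)/\sqrt2$. Since $A^Tb=0$,

$$f(x)=\|b\|^2+10\eta^2,\qquad \mathcal S=\{x\in\mathcal B:\eta=0\}.$$

Near the origin, the exact step (2) maps $(\xi,\eta)$ to $(\xi,\eta/11)$. We denote the coordinates of the inner iterate $z_j$ by $(\xi_j,\eta_j)$. Conditions (8) and (9) are read with $x$ in place of $x^k$.

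**Lemma 5.** *There are $\bar\xi,\bar\chi>0$, an index $J$, and continuous functions $\kappa^\xi(x,\theta)$ and $\kappa^\eta(x,\theta)$ with the following properties. The square $X=\{|\xi|,|\eta|\le2\bar\xi\}$ lies in the interior of $\mathcal B$, and for $x\in X$ and $|\theta|\le\varepsilon$:*

*(i) The function $\kappa^\xi(x,\cdot)$ takes every value in $[-\bar\chi,\bar\chi]$.*

*(ii) For $j\ge J$ we have $z_j\in\mathcal B$, $\ \|P^r(y_j)-y_j\|\le K\sigma_j$, and*

$$\xi_j=\xi+t_j\kappa^\xi,\qquad \eta_j=\frac{\eta+\delta_j}{11},$$

*where $\delta_j=t_j(\kappa^\eta+o(1))$ satisfies $0<\delta_j\asymp t_j$ and $|\delta_j-\delta_{j+1}|\le K\sigma_{j+1}t_{j+1}$.*

*(iii) If $|\eta|$ is sufficiently small, no index $j\le J$ satisfies both (8) and (9).*

*Proof.* For $x=0$, direct computation gives

$$z_1=-\frac{1-\sigma_1}{4}\Big(\frac{36}{3}(1,1)-\frac{18}{9}(2,2)\Big)=-2(1-\sigma_1)(1,1).$$

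Choose $X$ so small that both components of $z_1$ are below $l$, by a fixed margin, for all $x\in X$. We also require that $X$ lie in the unit ball and in the interior of $\mathcal B$. Applying (4) with $p=[0;-b]$ gives $\|z_j\|<41$, so the upper bounds are never reached. Since $\hat x\in X$, Lemma 2 gives an index $J\ge2$ such that $z_j\in\mathcal B$ for $j\ge J$.

The linear map $\mathcal L([z;v])=z+A^Tv$ is unchanged by the projections onto $C_1$ and $C_2$. By induction,

$$\mathcal L(y_j)=x+t_j\kappa_j,\qquad \kappa_j=\sum_{i=0}^{j-1}\frac1{t_i}\begin{pmatrix}w_3\,(l-z_{i,1})_+\\ w_4\,(l-z_{i,2})_+\end{pmatrix}. \tag{14}$$

For $j\ge J$ the vector $\kappa_j$ is independent of $j$, and it is continuous in $(x,\theta)$. Let $\kappa^\xi$ and $\kappa^\eta$ be its coordinates. All terms in (14) are nonnegative. The term $i=1$ shows that the $\eta$-coordinate of $\kappa_j$ is at least a fixed $\kappa_->0$ for every $j\ge2$.

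To prove (i), take $x=0$ and $\theta=\varepsilon$, and put $\zeta_j=z_{j,1}-z_{j,2}$. If $\zeta_{j-1}\ge0$, then $(l-z_{j-1,2})_+\le(l-z_{j-1,1})_++\zeta_{j-1}$. Hence

$$\zeta_j\ge(1-\sigma_j)\big((1-w_4)\zeta_{j-1}+2\varepsilon(l-z_{j-1,1})_+\big).$$

Since $\zeta_1=0$ and $z_{1,1}<l$, we get $\zeta_j>0$ for all $j\ge2$. The two components of $A^Tv$ are equal, so (14) gives $\kappa^\xi(0,\varepsilon)>0$. By symmetry, $\kappa^\xi(0,-\varepsilon)<0$. After shrinking $X$, (i) follows from continuity and the intermediate value theorem.

To prove (ii), let $\rho_j=Az_j-v_j-b$. For $j>J$ the bounds play no role, and

$$\rho_j=\sigma_j\rho_0+(1-\sigma_j)U\rho_{j-1},$$

where

$$U=I-(I+AA^T)\operatorname{diag}\big(\tfrac1{12},\tfrac1{36}\big)=\begin{pmatrix}3/4&-1/9\\-1/3&3/4\end{pmatrix}.$$

Taking differences,

$$\rho_{j+1}-\rho_j=(1-\sigma_{j+1})U(\rho_j-\rho_{j-1})+(\sigma_{j+1}-\sigma_j)(\rho_0-U\rho_{j-1}).$$

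The eigenvalues of $U$ are $3/4\pm1/\sqrt{27}$, so $U$ is a strict contraction in a suitable norm. The forcing terms of the two recursions are $O(\sigma_j)$ and $O(\sigma_j/j)$. In both of these sequences the ratio of consecutive terms tends to one. Induction therefore gives

$$\|\rho_j\|\le K\sigma_j,\qquad \|\rho_{j+1}-\rho_j\|\le K\sigma_j/j. \tag{15}$$

For $j\ge J$ we have $P^r(y_j)-y_j=[0;\rho_j]$, and (14) reads

$$(I+A^TA)z_j=x+t_j\kappa_J+A^T\rho_j.$$

This gives the formulas for $\xi_j$ and $\eta_j$, with

$$\delta_j=t_j\kappa^\eta+\sqrt2(\rho_{j,1}+2\rho_{j,2}).$$

Lemma 1(ii) gives $\sigma_j=o(t_j)$ and $1/j=o(t_j)$. The estimates for $\delta_j$ now follow from (15), after enlarging $J$.

To prove (iii), suppose that (8) and (9) hold at some $j\le J$, and let $p=[x;Ax-b]$. By (8), $\|z_j^B-x\|^2<10\eta^2$. By (9), it follows that $\|y_j-p\|\le K|\eta|$. For small $|\eta|$ this is impossible when $j=1$, since $z_1$ is at a fixed distance from $\mathcal B$. It is also impossible when $2\le j\le J$, since the $\eta$-coordinate of $\mathcal L(y_j)-\mathcal L(p)$ is at least $t_J\kappa_--10|\eta|$. $\square$

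### 4.2. The Outer Iterations

We next show that an accepted step can have length of order $\eta\chi$ along the solution set while it reduces $\eta$ by only an amount of order $\eta\chi^2$.

**Lemma 6.** *There are constants $B,\alpha,\bar\eta>0$ and $\Lambda_0\ge1$ with the following property. Let $x\in X$ with $0<\eta\le\bar\eta$, and define $i=i(\eta)$ by $t_{i+1}<B\eta\le t_i$. Suppose that*

$$\chi:=|\kappa^\xi(x,\theta)|\ge\Lambda_0\max(\tau_i,\sqrt{\sigma_i}).$$

*Then the first index $j$ satisfying (8) and (9) is greater than $i$, and*

$$t_j\asymp\eta,\qquad \eta_j>\eta/11,\qquad \alpha\eta\chi^2\le\eta-\eta_j\le K\eta\chi^2. \tag{16}$$

*Proof.* For $j\ge J$, condition (8) is $10\eta_j^2+(\eta_j-\eta)^2+t_j^2\chi^2<10\eta^2$. Substituting the formula for $\eta_j$, this becomes

$$Q_j:=\delta_j^2+11t_j^2\chi^2<100\eta^2. \tag{17}$$

The function $\kappa^\xi$ is bounded. Lemma 5 therefore gives $Q_j\asymp t_j^2$ and, for $j>J$,

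$$|Q_{j-1}-Q_j|\le K\sigma_jt_j^2.$$

Choose $B$ so that $Q_j\ge100t_j^2/B^2$ for all $j\ge J$. Then choose $\bar\eta$ so small that $i>J$ and Lemma 5(iii) applies. No index up to $i$ satisfies both tests.

Let $j>i$ be the first index beyond $i$ for which (17) holds. Then $Q_j<100\eta^2\le Q_{j-1}$, so $t_j\asymp\eta\asymp t_i$. Also $\sigma_j\le\sigma_i$. Hence

$$\|P^r(y_j)-y_j\|\le K\sigma_i=K\tau_it_i\le K'\tau_it_j,$$

with $K'$ independent of $\Lambda_0$. On the other hand, $\|P^r(y_j)-[x;Ax-b]\|\ge t_j\chi$. Thus (9) holds at $j$ if $\Lambda_0\ge K'/\sqrt\gamma$.

Finally,

$$0<100\eta^2-Q_j\le Q_{j-1}-Q_j\le K\sigma_it_j^2\le K\chi^2t_j^2,$$

and therefore $100\eta^2-\delta_j^2\asymp\eta^2\chi^2$. Since $0<\delta_j<10\eta$ and $\eta-\eta_j=(10\eta-\delta_j)/11$, we obtain (16). $\square$

**Lemma 7.** *Suppose that there are integers $1\le N_0<N_1<\cdots$ and a nonincreasing sequence $\{\chi_i\}_{i\ge N_0}$, tending to zero, such that:*

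*(a) $\sigma_{N_k}\le\beta_k$ for all $k$;*

*(b) $\chi_i\ge\max(\tau_i,\sqrt{\sigma_i})$ and $\chi_i^2\ge\sum_{N_k<j\le N_{k+1}}\sigma_j$ whenever $N_k\le i<N_{k+1}$;*

*(c) $\sum_i\sigma_{i+1}t_i/\chi_i=\infty$.*

*Then, for every $x^0$ in a nonempty open set, there are weights $w^k=w(\theta_k)$ of the form (13) for which the limit points of Algorithm 3 on (12) form the segment $\{|\xi|\le\bar\xi,\ \eta=0\}$.*

*Proof.* Let $(\xi^k,\eta^k)$ be the coordinates of $x^k$, and put $i_k=i(\eta^k)$. Fix $\Lambda\ge\Lambda_0$ with $\alpha\Lambda^2\ge1$.

Take $|\xi^0|<\bar\xi$ and a small $\eta^0>0$. Precisely, we require that $\eta^0<\min(\bar\eta,\bar\xi)$, that $11B\eta^0\le t_{N_0}$, and that $\Lambda\chi_{i_0}\le\bar\chi$. We also require that the steps in Lemma 6 with $\eta\le\eta^0$ change $\xi$ by less than $\bar\xi$. This is possible because $t_j\asymp\eta$ and $\kappa^\xi$ is bounded.

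Using Lemma 5(i), choose $\theta_k$ so that

$$\kappa^\xi(x^k,\theta_k)=\pm\Lambda\chi_{i_k}.$$

Use the plus sign until $\xi^k\ge\bar\xi$, then the minus sign until $\xi^k\le-\bar\xi$, and so on.

We show by induction that $x^k\in X$, that $0<\eta^k\le\eta^0$, and that $i_k\ge N_k$. Assume these properties at step $k$. Lemma 6 applies, and the index $j$ that it provides exceeds $N_k$. By (a), this index also satisfies (7), so it is the first acceptable index $j_k$. Then $0<\eta^{k+1}<\eta^k$, and the sign rule keeps $x^{k+1}$ in $X$.

If $i_k\ge N_{k+1}$, then $i_{k+1}\ge N_{k+1}$ as well. Otherwise (16) and (b) give

$$B\eta^{k+1}\le(1-\chi_{i_k}^2)B\eta^k\le\frac{t_{N_{k+1}}}{t_{N_k}}B\eta^k\le t_{N_{k+1}},$$

and again $i_{k+1}\ge N_{k+1}$. This completes the induction. It also shows that $\eta^k\to0$, and hence that $|\xi^{k+1}-\xi^k|\to0$.

By (16),

$$|\xi^{k+1}-\xi^k|\asymp\eta^k\chi_{i_k}\asymp\frac{\eta^k-\eta^{k+1}}{\chi_{i_k}}.$$

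For $\eta\in[\eta^{k+1},\eta^k]$ we have $11\eta\ge\eta^k$, and so $\chi_{i(11\eta)}\ge\chi_{i_k}$. Therefore

$$\sum_k|\xi^{k+1}-\xi^k|\ge\frac1K\int_0^{\eta^0}\frac{d\eta}{\chi_{i(11\eta)}}\ge\frac1{11BK}\sum_{i>i(11\eta^0)}\frac{t_i-t_{i+1}}{\chi_i}.$$

The last series diverges by (c), because $t_i-t_{i+1}=\sigma_{i+1}t_i$.

Since $\{\xi^k\}$ is bounded and has infinite length, the sign changes infinitely often. The sequence thus crosses $[-\bar\xi,\bar\xi]$ infinitely often with steps tending to zero, and its overshoots also tend to zero. $\square$

### 4.3. The Exact Thresholds

**Theorem 2.** *Let $\{\sigma_j\}$ be regular with $\sum_jt_j^2=\infty$, and suppose that $\beta_k\ge\sigma_k$ for all large $k$. Let $0<\gamma<1$ and $0<\varepsilon<1/4$ be arbitrary. Then, for every $x^0$ in a nonempty open set, there are weights with $|w_i^k-1/4|\le\varepsilon$ for which the limit points of Algorithm 3 on problem (12) form a nondegenerate segment of solutions.*

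*Proof.* Choose $N_0$ so large that $\sigma_{k+N_0}\le\beta_k$ for all $k\ge0$ and $\tau_i$ is nonincreasing for $i\ge N_0$. Put $N_k=k+N_0$ and $\chi_i=\max(\tau_i,\sqrt{\sigma_i})$. Conditions (a) and (b) of Lemma 7 hold. Moreover,

$$\frac{\sigma_{i+1}t_i}{\chi_i}\asymp\min(t_i^2,t_i\sqrt{\sigma_i})\ge\min(t_i^2,\sigma_i),$$

so (c) follows from Lemma 1(ii). $\square$

We say that a choice of $\{\sigma_j\}$, $\{\beta_k\}$ and $\gamma$ *guarantees convergence* if the iterates of Algorithm 3 converge for every problem (1), every $x^0\in\mathcal B$, and all weights $w^k$ bounded away from zero.

**Corollary 1.** *Let $0<\gamma<1$.*

*(i) With $\beta_k=1/(k+1)$, a regular steering sequence guarantees convergence if and only if (3) holds.*

*(ii) The choice $\sigma_j=c/(j+1)$ and $\beta_k=(k+1)^{-\nu}$, where $0<c<2$ and $\nu>0$, guarantees convergence if and only if*

$$c\max(1,\nu)>\tfrac12.$$

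*Proof.* If (3) fails, Lemma 1(ii) gives $\sigma_k\le1/(k+1)$ for large $k$. Thus (i) follows from Theorems 1 and 2.

In (ii) we have $t_j\asymp j^{-c}$, and (7) gives $t_{j_k}=O(k^{-c\nu})$. Theorem 1 proves convergence when $c>1/2$ or $c\nu>1/2$. Theorem 2 gives divergence when $c\le1/2$ and $\nu\le1$.

There remains the case $\nu>1$ and $c\nu\le1/2$, in which (3) fails. Apply Lemma 7 with

$$N_k=\lceil(k+1)^\nu\rceil,\qquad \chi_i=\Gamma\,i^{-1/(2\nu)},$$

where $\Gamma$ is a large constant. Condition (a) is immediate. Both $\tau_i$ and $\sqrt{\sigma_i}$ are $O(i^{-1/2})$. For $N_k\le i<N_{k+1}$,

$$\sum_{N_k<j\le N_{k+1}}\sigma_j=O\big(1/(k+1)\big)=O(i^{-1/\nu}).$$

Hence (b) holds for large $\Gamma$. The terms in (c) have order $i^{-1-c+1/(2\nu)}$, and their sum diverges because $c\le1/(2\nu)$. $\square$

## 5. Conclusions

When the weights may vary between outer steps, the uniqueness assumption of [16] cannot be removed under the conditions on the steering sequence stated there. For regular sequences and $\beta_k=1/(k+1)$, the additional condition that is needed is exactly the square summability (3). The harmonic sequence used in the experiments of [16] satisfies it.

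For $\sigma_j=c/(j+1)$ with $c\le1/2$, convergence can be restored by reducing the tolerances. Summability of the error bounds $O(k^{-c\nu})$ would require $c\nu>1$. The descent test lowers this requirement to $c\nu>1/2$, and no further.

Inconsistency and the box are both essential to the example. Consistent problems converge by Theorem 1(i). Without bounds, every projection moves $z$ within the range of $A^T$, so no choice of weights can move the iterates along the solution set.
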